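# Global and Spurious Maxima of the ProJIVE Likelihood for Data Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic Joint and Individual Variation Explained (ProJIVE) separates the variation shared by several datasets from the variation specific to each. It is fitted by running an expectation-maximization (EM) algorithm on a nonconcave likelihood. We study when this procedure finds the maximum likelihood estimate. The likelihood has no spurious local maxima in two settings: one joint component with arbitrary linearly independent loadings, and any number of joint components in large blocks with nearly orthogonal joint and individual loadings and distinct signal strengths. The number of datasets, the individual ranks and the signal-to-noise ratios are arbitrary, the noise variances are unknown, and the data need not be Gaussian. With a sample size proportional to the number of features, EM converges to the global maximum from almost every start. In contrast, for every joint rank above one there is an open set of identifiable, correctly specified models in which EM can be trapped even with infinite data. These traps are created by perturbing the non-identifiable models described by Murden et al. (2026).

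## 1 Introduction

Many studies measure several groups of features on one set of subjects and ask which sources of variation the groups share. Joint and Individual Variation Explained (JIVE) answers this question with a low-rank decomposition (Lock et al., 2013). It can be estimated by alternating least squares or by a sequence of singular value decompositions (Feng et al., 2018), and spectral estimators now have a minimax theory (Yang and Ma, 2025; Song et al., 2026).

Murden et al. (2026) gave JIVE a likelihood. Their method, ProJIVE, estimates all components at once by EM, and it was often more accurate than multi-step methods in simulations. They also found the fit to be sensitive to its initial values. This leaves open whether the algorithm computes the estimator that motivates it. For one dataset the model is probabilistic PCA (pPCA), in which every local maximum is global (Tipping and Bishop, 1999). In factor analysis, by contrast, the likelihood can have several modes (Rubin and Thayer, 1982).

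Several papers address related questions. Shi et al. (2023) prove convergence for a least-squares version of JIVE when the initial optimality gap is small, and they leave random initialization open. Cui and Xu (2026) show, for block-structured latent variable models, that the optimum near the truth is global. Wang et al. (2026) analyze the landscape of heteroscedastic pPCA, and Hu and Wang (2026) list the landscape of general probabilistic partial least squares as an open problem. Multi-channel factor analysis has the ProJIVE covariance with diagonal noise; see Ramírez et al. (2020) for algorithms and Stanton et al. (2024) for identifiability.

The closest global result is that of Dagan et al. (2022). For Gaussian latent trees with scalar nodes, they show that the population likelihood has one nontrivial stationary point. They prove convergence of EM when there is a single latent variable. ProJIVE has many latent variables with overlapping loadings, and it has nontrivial saddle points, for example where an individual signal is fitted as joint. First-order conditions therefore cannot decide the question.

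We prove what are, to our knowledge, the first global convergence results for this model. The main tool is a reduction showing that, at a local maximum, each block solves a pPCA problem together with a summary of the other blocks. We then show that these problems can be solved simultaneously only at the truth.

Section 2 states the results for the population likelihood, for finite samples, and for EM. Section 3 constructs spurious maxima for every joint rank above one. Section 4 discusses limitations. Proofs are in the Web Appendix.

## 2 Methods

### 2.1 The ProJIVE likelihood

There are $K\ge2$ blocks of dimensions $p_k$, with $p=\sum_kp_k$. The joint rank is $r\ge1$, the individual ranks are $r_k\ge1$, and $d_k=r+r_k<p_k$. The model for one subject is

$$x_k=W_{Jk}z+W_{Ik}b_k+\epsilon_k,\qquad \theta=(z,b_1,\dots,b_K)\sim N(0,I),\qquad \epsilon_k\sim N(0,\sigma_k^2I),$$

where $\theta,\epsilon_1,\dots,\epsilon_K$ are independent. Put $W_k=[W_{Jk},W_{Ik}]$ and $\theta_k=(z,b_k)$, and let $W_J$ stack the $W_{Jk}$. Writing $x=W\theta+\epsilon$, the covariance is $C=WW^\top+D$ with $D=\mathrm{diag}(\sigma_k^2I)$.

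The parameter $\Phi=(W,\sigma_1^2,\dots,\sigma_K^2)$ ranges over all loadings with this zero pattern and all positive variances. For $S=n^{-1}\sum_ix_ix_i^\top$, maximizing the likelihood means minimizing

$$f_S(\Phi)=\log|C|+\mathrm{tr}(C^{-1}S).$$

A point is *second-order stationary* if the gradient of $f_S$ vanishes and its Hessian is positive semidefinite. Every local maximum of the likelihood is such a point. A *rotation* multiplies $W_J$ and each $W_{Ik}$ on the right by orthogonal matrices, which leaves $C$ unchanged.

We write $V$, $V_k=[V_{Jk},V_{Ik}]$ and $D_0=\mathrm{diag}(\sigma_{0k}^2I)$ for the true parameters, and $\Sigma=VV^\top+D_0$. The truth is *regular* if every $V_k$ has full column rank. Its signal-to-noise matrices are $\Lambda_k=V_k^\top V_k/\sigma_{0k}^2$, with diagonal blocks $\Lambda_{Jk}$ and $\Lambda_{Ik}$.

### 2.2 Assumptions and connections to previous models

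We consider two conditions on the truth.

**(I)** *One joint component.* $r=1$, and $V_{Jk}\notin\mathrm{Col}(V_{Ik})$ for every $k$.

**(II)** *Orthogonal loadings.* The truth is regular and $V_{Jk}^\top V_{Ik}=0$ for every $k$. The eigenvalues of each $\Lambda_{Ik}$ are simple, and they differ from those of $\Lambda_{Jk}$, of $\sum_l\Lambda_{Jl}$, and of $\Lambda_{Il}$ for $l\ne k$.

Condition (I) allows any positive angle between joint and individual loadings, and it allows the individual ranks to be overstated. Joint rank one was used in both Alzheimer's disease analyses of Murden et al. (2026). Condition (II) allows any joint rank. Orthogonal loadings appear in the simulation design of Feng et al. (2018) and as an identification condition in Kong et al. (2026). Neither condition requires strong signals or constrains the fitted parameters.

### 2.3 The population likelihood

**Theorem 1.** *Let $S=\Sigma$.*

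1. *Under (I), every second-order stationary point satisfies $C=\Sigma$. This remains true if any subset of the noise variances is held at the true values.*
2. *Under (II), with the noise variances held at the true values, every second-order stationary point satisfies $C=\Sigma$.*

The proof is in Web Appendix A. Item 1 comes from a maximum principle. We measure how far each block understates the noise along its fitted joint direction, and we show that the blocks with the largest and smallest errors cannot both be fitted optimally. In item 2, an inertia argument shows that no joint component can be spent on an individual signal.

### 2.4 The EM algorithm in finite samples

Given $\Phi$, let $x\sim N(0,S)$ and $\theta\mid x\sim N(W^\top C^{-1}x,\ I-W^\top C^{-1}W)$. The EM update is

$$W_k^+=\mathbb E(x_k\theta_k^\top)\{\mathbb E(\theta_k\theta_k^\top)\}^{-1},\qquad (\sigma_k^2)^+=p_k^{-1}\,\mathbb E\|x_k-W_k^+\theta_k\|^2 .$$

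In the next theorem all noise variances are estimated, and the tolerance does not depend on the number of features.

**Theorem 2.** *Fix the ranks and positive definite matrices $\Lambda_1,\dots,\Lambda_K$. Suppose that $r=1$ or that (II) holds. There are $\delta>0$ and $p_0$, depending only on these quantities and with $p_0=0$ when $r=1$, such that the following holds. Let $p_k>\max(d_k,p_0)$, let the truth have signal-to-noise matrices $\Lambda_k$, and let $S$ be any symmetric matrix with*

$$\|D_0^{-1/2}(S-\Sigma)D_0^{-1/2}\|_{\rm op}\le\delta.\tag{1}$$

1. *Up to rotation, $f_S$ has exactly one second-order stationary point, the maximum likelihood estimate.*
2. *EM converges from every initial value. For Lebesgue-almost every initial value, its limit is the maximum likelihood estimate.*

**Corollary 1.** *In this setting, let $x_1,\dots,x_n$ be independent with mean zero and covariance $\Sigma$. Suppose $\|u^\top x_i\|_{\psi_2}\le\kappa(u^\top\Sigma u)^{1/2}$ for all $u$. There is a constant $c$, depending only on $\delta$ and $\kappa$, such that for $n\ge cp$ both conclusions hold with probability at least $1-2e^{-n/c}$.*

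The proofs are in Web Appendix B. Thus one random start suffices, provided that the initial loadings and variances have a joint density. Since (1) is deterministic, the theorem also tolerates mild misspecification, including loadings that are only nearly orthogonal. Independent Gaussian loadings of fixed strength are nearly orthogonal in large blocks.

## 3 Spurious maxima with several joint components

### 3.1 Construction

Murden et al. (2026, Theorem 1) showed that joint variation can leak into the individual components when the loadings are linearly dependent. For $r\ge2$, the resulting set of exact fits can form a circle modulo rotation. We perturb such a model so that the likelihood along the circle acquires two peaks.

Let $r\ge2$, $\beta_1=(5,0,0,\dots,0)^\top$ and $\beta_2=(4,3,0,\dots,0)^\top\in\mathbb R^r$. Take unit noise variances. For $k=1,2$, let the signal in block $k$ be

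$$\big(\lambda(z+\beta_kb_{k1}),\ \lambda b_{k2},\dots,\lambda b_{kr_k},\ \varepsilon b_{k1},\ 0,\dots,0\big).\tag{2}$$

For $k\ge3$, let it be $(\lambda b_k,0,\dots,0)$. Denote the loadings by $V_\varepsilon$ and the covariance by $\Sigma_\varepsilon$. Since $\beta_1$ and $\beta_2$ are linearly independent, $V_0$ has full column rank. Fix $\lambda$ so that $V_0^\top V_0\succeq I$.

### 3.2 Results

**Theorem 3.** *Let $r\ge2$, and let $K\ge2$, $r_k\ge1$ and $p_k>d_k$ be arbitrary. For every sufficiently small $\varepsilon>0$, all $S$ in a neighborhood of $\Sigma_\varepsilon$ have the following properties.*

1. *The likelihood has a local maximum that is not global.*
2. *From a nonempty open set of initial values, the log-likelihood along the EM sequence stays bounded away from its maximum.*

The proof is in Web Appendix C. Regular parameters are open and dense, so the theorem applies to an open set of regular models. Together with Theorem 1, it gives an exact boundary: *the population likelihood is free of spurious local maxima for every regular truth if and only if $r=1$.*

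The spurious fit remains far from the truth as $\varepsilon\to0$. In the limit, one of its individual components draws at least $25/126$ of its variance from the true joint scores. The phenomenon occurs already for $K=2$, where the model with unrestricted within-block covariances has a closed-form solution (Browne, 1979).

## 4 Discussion

The pPCA guarantee extends to ProJIVE for every regular model with one joint component, and for any joint rank near the orthogonal configurations in (II). In these settings, with enough subjects, different random starts lead to the same fit if EM is run to convergence. With several joint components and nearly dependent loadings, initialization can matter at every sample size.

The results have limitations. The constants $\delta$ and $p_0$ come from a compactness argument and are not explicit, and we do not bound the number of iterations. Theorem 2 assumes known ranks and isotropic noise within blocks, and it does not cover $p>n$. The example in Section 3 contains a weak signal direction, so its likelihood barrier is shallow.

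For $r\ge2$, it remains open to locate the boundary between the nearly orthogonal models of Theorem 2 and the nearly dependent models of Theorem 3.

## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547.

Browne, M. W. (1979). The maximum-likelihood solution in inter-battery factor analysis. *Br. J. Math. Stat. Psychol.*, 32:75–86.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Dagan, Y., Daskalakis, C., and Kandiros, A. V. (2022). EM's convergence in Gaussian latent tree models. arXiv:2211.11904.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B*, 39:1–38.

Feng, Q., Jiang, M., Hannig, J., and Marron, J. S. (2018). Angle-based joint and individual variation explained. *J. Multivariate Anal.*, 166:241–265.

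Hu, H. and Wang, X. (2026). Exact Stiefel optimization for probabilistic PLS: closed-form updates, error bounds, and calibrated uncertainty. arXiv:2605.11607.

Kong, X., Pan, X., Yu, L., and Zhang, T. (2026). One-step group factor analysis via penalized least squares. arXiv:2608.29625.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337.

Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.*, 7:523–542.

Mei, S., Bai, Y., and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.*, 46:2747–2774.

Murden, R. J., Tian, G., Qiu, D., and Risk, B. B. (2026). Probabilistic joint and individual variation explained (ProJIVE) for data integration. arXiv:2603.12351.

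Ramírez, D., Santamaria, I., Scharf, L. L., and Van Vaerenbergh, S. (2020). Multi-channel factor analysis with common and unique factors. *IEEE Trans. Signal Process.*, 68:113–126.

Rubin, D. B. and Thayer, D. T. (1982). EM algorithms for ML factor analysis. *Psychometrika*, 47:69–76.

Shi, N., Fattahi, S., and Al Kontar, R. (2023). Heterogeneous matrix factorization: when features differ by datasets. arXiv:2305.17744.

Song, X., Yang, Y., and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Stanton, G., Ramírez, D., Santamaria, I., Scharf, L., and Wang, H. (2024). Multi-channel factor analysis: identifiability and asymptotics. arXiv:2407.18896.

Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. *J. R. Stat. Soc. B*, 61:611–622.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

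Wang, P., Chen, P., Jiang, R., and Balzano, L. (2026). On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.

# Web Appendix

## A Proof of Theorem 1

### A.1 Stationarity conditions

Vectors in one block are padded with zeros when needed. The subscript $-k$ refers to all blocks other than $k$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Put

$$R=S-C,\qquad G=C^{-1}RC^{-1},\qquad \Psi_k=\sigma_k^2I+W_{Ik}W_{Ik}^\top,\qquad\Psi=\mathrm{diag}(\Psi_k).$$

Replacing $C$ by $C+\varepsilon C_1+\varepsilon^2C_2$ changes $f_S$ by $-\varepsilon\langle G,C_1\rangle+\varepsilon^2\mathcal Q+O(\varepsilon^3)$, where

$$\mathcal Q=-\langle G,C_2\rangle+\tfrac12\mathrm{tr}\{(C^{-1}C_1)^2\}+\mathrm{tr}(GC_1C^{-1}C_1).\tag{3}$$

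Hence stationarity in $W$ means

$$GW_J=0,\qquad G_{kk}W_{Ik}=0\quad\text{for all }k,\tag{4}$$

and stationarity in $\sigma_k^2$ means $\mathrm{tr}\,G_{kk}=0$. If $C=\Psi'+UU^\top$ with $\Psi'\succ0$ and $GU=0$, the Woodbury identity gives

$$R\Psi'^{-1}U=0,\qquad G=\Psi'^{-1}R\Psi'^{-1}.\tag{5}$$

Taking $U=W_J$ and using (4), we obtain $R_{kk}=\sigma_k^4G_{kk}$.

For the rest of Appendix A, $S=\Sigma$. We assume only that $W$ is second-order stationary for fixed $D$, and that for each $k$ either $\mathrm{tr}\,G_{kk}=0$ or $\sigma_k=\sigma_{0k}$. Rescale the blocks so that $D=I$, and write $\rho_k$ for the rescaled true variances. Then $(\rho_k-1)\,\mathrm{tr}\,G_{kk}=0$.

The first lemma is the analysis of Tipping and Bishop (1999). For a matrix $F$ with $d$ columns, let

$$\phi_M(F)=\log|I+FF^\top|+\mathrm{tr}\{(I+FF^\top)^{-1}M\}.$$

**Lemma 1.** *Let $F$ be second-order stationary for $\phi_M$, and put $N=M-I-FF^\top$. Then $NF=0$, and $FF^\top=\sum_{j\le d}(\lambda_j-1)_+u_ju_j^\top$ for some orthonormal eigenbasis $u_j$ of $M$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.*

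*Proof.* The gradient vanishes exactly when $NF=0$, and then $M=I+FF^\top$ on $\mathrm{Col}(F)$. Let $u\perp\mathrm{Col}(F)$ be a unit eigenvector of $M$ with eigenvalue $\lambda$. Let $q$ be a unit eigenvector of $I+F^\top F$ with eigenvalue $\mu$. In the direction $uq^\top$, formula (3) gives $\mathcal Q=1-\lambda/\mu$. Hence $\lambda\le\mu$ for all such pairs. ∎

### A.2 One block against the rest

Fix $k$ and let $r'=\mathrm{rank}(W_{J,-k})$. Write $W_{J,-k}=\Psi_{-k}BT$, where $B^\top\Psi_{-k}B=I_{r'}$ and $T$ has full row rank. Let $M=M(B)$ be the true covariance of $(x_k,B^\top x_{-k})$, and put

$$F=\begin{pmatrix}W_{Jk}&W_{Ik}\\T&0\end{pmatrix}.$$

Then $N=M-I-FF^\top$ is the residual $R$ expressed in these variables. Its upper left block is $R_{kk}=G_{kk}$.

**Lemma 2.** *The matrix $F$ is second-order stationary for $\phi_M$, with no constraint on its entries. If $r'<r$, then also $GW_{Ik}=0$.*

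*Proof.* For $F'$ near $F$, put $\widehat F'=\mathrm{diag}(I,\Psi_{-k}B)F'$ and consider the covariance $\mathrm{diag}(I,\Psi_{-k})+\widehat F'\widehat F'^\top$. Whitening by $\Psi_{-k}$ shows that its objective value is

$$\log|\Psi_{-k}|+\mathrm{tr}(\Psi_{-k}^{-1}\Sigma_{-k,-k})+\mathrm{tr}\,\Sigma_{kk}-\mathrm{tr}\,M(B)+\phi_{M(B)}(F').\tag{6}$$

This covariance belongs to the model. Indeed, the last $r'$ rows of $F'$ have full rank, so their kernel varies smoothly. Projecting the last $r_k$ coordinate vectors onto this kernel and applying Gram–Schmidt gives a smooth orthogonal matrix $O(F')$, with $O(F)=I$, such that $F'O(F')$ has the zero pattern of $F$.

Second-order stationarity is preserved under composition with a smooth map. Our point is therefore second-order stationary for (6), jointly in $F'$, $B$ and $(W_{Il})_{l\ne k}$, subject to $B^\top\Psi_{-k}B=I$. This implies the first claim.

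If $r'<r$, take a unit vector $q$ with $W_{J,-k}q=0$ and a column $u$ of $W_{Ik}$. Rotating the pair $(W_Jq,u)$ through an angle $\varphi$ preserves both $C$ and the zero pattern. The tangent to this curve lies in the kernel of the positive semidefinite Hessian. Hence the gradient component $-2G(W_Jq\cos\varphi+u\sin\varphi)$ has derivative zero at $\varphi=0$, and $Gu=0$. ∎

### A.3 One joint component

Assume (I). Write $w=W_J$, $v=V_J$ and $\mathcal K=\{k:w_k\ne0\}$.

**Step 1: $\mathcal K$ has at least two elements.** If $w=0$, perturbing $w$ in (3) gives $G\preceq0$. By (4), $\langle G,WW^\top\rangle=0$. Therefore

$$\mathrm{tr}\{(C^{-1}R)^2\}=\langle G,R\rangle=\langle G,VV^\top\rangle\le0.$$

This gives $C=\Sigma$, which is impossible because $C$ is block diagonal.

If $\mathcal K=\{k\}$, apply Lemma 2 with $r'=0$ and $M=\Sigma_{kk}$. By Lemma 1, $\mathrm{tr}\,N$ has the sign of $\rho_k-1$. Thus $\rho_k=1$ and $N=0$, so $v_k\in\mathrm{Col}(W_k)$. Lemma 2 and (4) now give $Gv_k=0$. But $G_{lk}v_k=C_{ll}^{-1}v_l\,(v_k^\top C_{kk}^{-1}v_k)\ne0$ for $l\ne k$.

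**Step 2: a sign lemma.** Put $h=w^\top\Psi^{-1}w$. For $k\in\mathcal K$, write

$$\Psi_k^{-1}w_k=\sqrt h\,c_ka_k,\qquad c_k>0,\qquad a_k^\top\Psi_ka_k=1.$$

Sums below run over $\mathcal K$. We have $\sum c_k^2=1$, and we put $s_k=(1-c_k^2)^{1/2}>0$. Define

$$\alpha_k=a_k^\top v_k,\qquad \eta_k=a_k^\top(\rho_kI+V_{Ik}V_{Ik}^\top)a_k-1,\qquad g_k=a_k^\top R_{kk}a_k/s_k^2,$$

$$m_k=\sum_{l\ne k}c_l\alpha_l/s_k,\qquad \bar\eta_k=\sum_{l\ne k}c_l^2\eta_l/s_k^2 .$$

Thus $\eta_k$ is the excess of true over fitted non-joint variance along $a_k$, and $\bar\eta_k$ is its weighted average over the other blocks. In Lemma 2 we may take $B=(c_la_l/s_k)_{l\ne k}$ and $T=\sqrt h\,s_k$. Then

$$M=L+\begin{pmatrix}\rho_kI&0\\0&1+\bar\eta_k\end{pmatrix},\qquad L=\begin{pmatrix}v_k&V_{Ik}\\m_k&0\end{pmatrix}\begin{pmatrix}v_k&V_{Ik}\\m_k&0\end{pmatrix}^{\!\top}.$$

**Lemma 3.** *Let $k\in\mathcal K$.*

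*(a) If $\bar\eta_k<0$, then $\bar\eta_k<g_k<0$.*

*(b) If $\bar\eta_k=0$, then $N=0$ and $g_k=0$.*

*(c) If $\bar\eta_k>0$, then $\rho_k\le1$ and $0\le g_k\le\bar\eta_k$. If moreover $g_k=\bar\eta_k$, then $m_k=0$, $W_{Ik}^\top a_k=0$, $\Sigma_{kk}a_k=(1+\bar\eta_k)a_k$ and $\lambda_{d_k+1}(M)=1+\bar\eta_k$.*

*Proof.* Drop the index $k$, put $\nu=1+\bar\eta$, and let $e$ be the last coordinate vector. By (5), $N$ annihilates $(ca,s)$. Put $y=(sa,-c)$. Since $(a,0)=c(ca,s)+sy$ and $e=s(ca,s)-cy$,

$$g=y^\top Ny=e^\top Ne/c^2.\tag{7}$$

Also $\|y\|\le1$, with equality exactly when $W_I^\top a=0$.

By (I), $\ker L$ contains a vector with nonzero last coordinate, so $e\notin\mathrm{Col}(L)$. If $\rho\ne\nu$, any eigenvector $u$ of $M$ for $\rho$ satisfies $Lu=(\rho-\nu)(e^\top u)e$. It is therefore orthogonal to $e$.

We first show that $\rho\ne1$ implies $(\rho-1)\bar\eta<0$. Otherwise $N$ is semidefinite by Lemma 1, because $\mathrm{rank}\,L\le d$. Its upper left block has trace zero, so $N$ is a multiple of $ee^\top$. Then $NF=0$ and $T\ne0$ force $N=0$. However, if $\rho<1$, then $M$ has the eigenvalue $\rho$, since $p_k>d$. If $\rho>1$, then $\lambda_{d+1}(M)\ge\rho$ by interlacing. Either way $N\ne0$.

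In case (b) it follows that $\rho=1$. Then $M=I+L$ and $N=0$.

In case (a), $\rho\ge1>\nu$. Interlacing gives $\lambda_{d+1}=\dots=\lambda_{p_k}=\rho$ and $\lambda_{p_k+1}\ge\nu$. Moreover $\lambda_{p_k+1}<1$. For $\rho=1$ this follows from the vector in $\ker L$ found above, and for $\rho>1$ it follows from the trace condition. The corresponding eigenvector is not orthogonal to $e$, because $\Sigma_{kk}\succeq I$. All other nonzero eigenvalues of $N$ have eigenvectors orthogonal to $e$. Thus $g<0$ by (7).

Since $N\succeq\bar\eta I$, we also have $g\ge\bar\eta$. Equality would give $Ny=\bar\eta y$, and hence $My=\nu y$. This is impossible, as $y^\top(M-\nu I)y\ge(\rho-\nu)s^2\|a\|^2>0$.

In case (c), $\rho\le1<\nu$. Now $\rho\le\lambda_{d+1}\le\nu$, and all later eigenvalues equal $\rho$. We have $\lambda_{d+1}\ge1$, trivially if $\rho=1$ and by the trace condition otherwise. Hence $e^\top Ne\ge0$ and $N\preceq\bar\eta I$, so (7) gives $0\le g\le\bar\eta$.

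If $g=\bar\eta$, then $\|y\|=1$, $My=\nu y$ and $\lambda_{d+1}=\nu$. The span of the first $d+1$ eigenvectors contains a nonzero $u\in\ker L$. For this vector,

$$0\le u^\top(M-\nu I)u=-(\nu-\rho)\{\|u\|^2-(e^\top u)^2\}.$$

Thus $e\in\ker L$, which means $m=0$. Then $M$ is block diagonal, and $My=\nu y$ gives $\Sigma_{kk}a=\nu a$. ∎

**Step 3: the maximum principle.** Put $\gamma=\sum c_k\alpha_k$, $\ell_k=h-\eta_k$ and $\bar\ell_k=h-\bar\eta_k$. We have

$$a_k^\top R_{kl}a_l=\alpha_k\alpha_l+\eta_k1_{\{k=l\}}-hc_kc_l.$$

The identity $R\Psi^{-1}w=0$ therefore gives

$$\gamma\alpha_k=c_k\ell_k,\qquad\gamma^2=\sum c_k^2\ell_k.\tag{8}$$

These equations play the role of the quadratic system of Dagan et al. (2022), in whose setting the diagonal residuals vanish.

Apply Lemma 1 to $\Psi^{-1/2}w$ with $\Psi$ fixed. The largest eigenvalue of $\Psi^{-1}\Sigma$ is $1+h$, so $\ell_k\ge\alpha_k^2$. If $\gamma=0$, then all $\ell_k$ and $\alpha_k$ vanish, and $g_k=\eta_k=\bar\eta_k=h$.

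If $\gamma\ne0$, substituting (8) in the definition of $g_k$ gives

$$g_k=h-\ell_k\bar\ell_k/\gamma^2,\qquad g_k-\bar\eta_k=\bar\ell_k(1-\ell_k/\gamma^2).\tag{9}$$

Suppose the $\ell_k$ are not all equal. Let $\ell_k$ be the smallest and $\ell_j$ the largest. Then $\ell_k<\gamma^2<\ell_j$ and $\bar\ell_k>0$. By (9), $g_k>\bar\eta_k$, so Lemma 3 gives $g_k<0$. In particular $\ell_k>0$.

Since $\bar\ell_j\ge\ell_k$ and $\ell_j\ge\bar\ell_k$, equation (9) now gives both $g_j\le g_k<0$ and $g_j<\bar\eta_j$. Lemma 3 excludes this combination.

In every case, then, there is a number $\eta$ with $g_k=\eta_k=\bar\eta_k=\eta$ for all $k\in\mathcal K$. By Lemma 3(a), $\eta\ge0$.

**Step 4: if $\eta=0$, then $C=\Sigma$.** By (8), $\gamma^2=h$ and $m_k=s_k\gamma$. Lemma 3(b) gives $R_{kk}=0$ and $m_kv_k=Tw_k$. Thus $w_k=\pm v_k$ on $\mathcal K$, with a common sign. For $k\notin\mathcal K$, block $k$ of $R\Psi^{-1}w$ would equal $\sqrt h\gamma v_k\ne0$. So $\mathcal K$ contains every block, and $C=\Sigma$.

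**Step 5: $\eta>0$ is impossible.** The equality case of Lemma 3(c) applies to every $k\in\mathcal K$. If $\gamma\ne0$, then (8) would give $m_k=s_k\gamma\ne0$. Hence $\gamma=0$, $\eta=h$ and $a_k\perp v_k$. The $a_k$ are unit eigenvectors of $\Sigma$ for $1+h$, and $w=\sqrt h\sum c_ka_k$.

Since $\lambda_{d_k}(M)>1\ge\rho_k$, Lemma 1 shows that $W_{Ik}$ has rank $d_k-1$ and that its columns lie in $\mathrm{Col}(V_k)$. The vector $a_k$ also lies in $\mathrm{Col}(V_k)$. Therefore $\mathrm{Col}(W_{Ik})=\mathrm{Col}(V_k)\cap a_k^\perp$, and $v_k=W_{Ik}\omega_k$ for some $\omega_k$.

On this subspace $\Psi_k=\Sigma_{kk}$, because $R_{kk}W_{Ik}=0$. As $\rho_k\le1$, it follows that $W_{Ik}W_{Ik}^\top\preceq V_kV_k^\top$. By (I), choose $\zeta$ with $\zeta^\top v_k=1$ and $\zeta^\top V_{Ik}=0$. Then $\|W_{Ik}^\top\zeta\|\le1$, so $\|\omega_k\|\ge1$. Also

$$\pi_k:=v_k^\top\Psi_k^{-1}v_k=v_k^\top\Sigma_{kk}^{-1}v_k\in(0,1).$$

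Put $\vartheta_k=c_k^2/\pi_k$ and $u_k=w-\sqrt h\,a_k/c_k$. Perturb $w$ in the direction $\Delta=\sum\vartheta_kv_k$, and perturb $W_{Ik}$ in the direction $-\vartheta_k\sqrt h\,a_k\omega_k^\top/c_k$. Then

$$C_1=\sum\vartheta_k(u_kv_k^\top+v_ku_k^\top),\qquad C_2=\Delta\Delta^\top+\sum\frac{\vartheta_k^2h\|\omega_k\|^2}{c_k^2}a_ka_k^\top.$$

The span of the $a_k$ is invariant under $C$ and $\Sigma$, and it is orthogonal to every $v_l$. Since $u_k\perp w$,

$$Cu_k=u_k,\quad Gu_k=hu_k,\quad \|u_k\|^2=hs_k^2/c_k^2,\quad\sum c_k^2u_k=0,\quad a_k^\top Ga_k=hs_k^2.$$

Moreover $v_k^\top C^{-1}v_l=\pi_k1_{\{k=l\}}$ and $v_k^\top Gv_l=\pi_k\pi_l1_{\{k\ne l\}}$. The three terms of (3) are therefore

$$-\sum c_k^2s_k^2\Big(1+\frac{h^2\|\omega_k\|^2}{\pi_k^2}\Big),\qquad\sum c_k^2s_k^2\frac h{\pi_k},\qquad\sum c_k^2s_k^2\Big(\frac{h^2}{\pi_k}-h\Big).$$

Using $\|\omega_k\|\ge1$ and $h(\pi_k-h)\le\pi_k^2/4$, we obtain

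$$\mathcal Q\le\sum c_k^2s_k^2\Big\{\frac{h(\pi_k-h)(1-\pi_k)}{\pi_k^2}-1\Big\}\le-\frac34\sum c_k^2s_k^2<0.$$

This contradicts second-order stationarity and proves item 1. ∎

### A.4 Orthogonal loadings

Assume (II), with $D=D_0=I$. The space $\mathcal T_k=\mathrm{Col}(V_{Ik})$ is spanned by eigenvectors of $\Sigma$ whose eigenvalues exceed one and are simple for both $\Sigma$ and $\Sigma_{kk}$.

In Lemma 2, interlacing gives $\lambda_{d_k}(M)>1$. Vectors in block $k$ orthogonal to $V_k$ are eigenvectors of $M$ for the eigenvalue one. Hence, for every $k$,

$$\mathrm{rank}\,F=d_k,\qquad\mathrm{Col}(W_k)\subseteq\mathrm{Col}(V_k).\tag{10}$$

**Step 1: each individual direction is fitted exactly or not at all.** Let $t\in\mathcal T_k$ satisfy $\Sigma t=\lambda t$. We claim that $Ct=\lambda t$ or $Ct=t$.

The vector $t$ is an eigenvector of $M(B)$ for every $B$. Write $t=y+u$, with $y=(y_1,y_2)\in\mathrm{Col}(F)$ and $u\perp\mathrm{Col}(F)$. The claim follows from Lemma 1 if either part vanishes. Otherwise both are eigenvectors of $M$ for $\lambda$. Then $y_2\ne0$, since $\lambda$ is simple for $\Sigma_{kk}$.

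The skew matrix $J=uy^\top-yu^\top$ commutes with $M$, so (6) is constant along $F'=e^{\varphi J}F$. Its Hessian is positive semidefinite, so all mixed derivatives involving $\varphi$ vanish. At $\varphi=0$, the derivative of $(I+F'F'^\top)^{-1}$ is $-(1-\lambda^{-1})(uy^\top+yu^\top)$. Thus $u^\top\dot My=0$ for every permitted variation of $B$ and $\Psi_{-k}$.

Since $\dot Mt=0$, this says $y^\top\dot My=0$. With $a=(y_1,By_2)$, it becomes

$$(\Sigma a)_{-k}^\top\dot By_2=0.\tag{11}$$

First fix $\Psi_{-k}$ and allow any $\dot B$ with $B^\top\Psi_{-k}\dot B=0$. Then (11) gives $(\Sigma a)_{-k}\in\mathrm{Col}(\Psi_{-k}B)$. Together with $My=\lambda y$, this yields $(\Sigma a)_{-k}=\lambda\Psi_{-k}a_{-k}$.

Next take $\dot W_{Il}=W_{Il}$ for $l\ne k$ and $\dot B=-BB^\top(\Psi_{-k}-I)B$. This respects the constraint to first order, and (11) gives $a_{-k}^\top(\Psi_{-k}-I)a_{-k}=0$. Hence $\Sigma a=\lambda a$ with $a_{-k}\ne0$, contradicting the simplicity of $\lambda$.

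**Step 2: at most one block has a joint direction to itself.** Let $\mathcal I=\{k:\mathrm{rank}(W_{J,-k})<r\}$. Let $U$ consist of the columns of $W_J$ and of $W_{Ik}$ for $k\in\mathcal I$. By (4) and Lemma 2, $GU=0$. Write $C=\Psi'+UU^\top$, so that $\Psi'$ is block diagonal and equals the identity on the blocks in $\mathcal I$.

Suppose that $k\ne l$ both belong to $\mathcal I$. For $\zeta\in\mathbb R^r$, put

$$u=V_{Jk}\Lambda_{Jk}^{-1}\zeta-V_{Jl}\Lambda_{Jl}^{-1}\zeta.$$

Then $\Sigma u=u=\Psi'u$. By (5), $u^\top UU^\top\Psi'^{-1}U=0$, and so $U^\top u=0$.

By (10), the vectors $W_kq$ with $(T,0)q=0$ form a subspace of $\mathrm{Col}(V_k)$ of dimension greater than $r_k$. They lie in $\mathrm{Col}(U)$, so they are orthogonal to every such $u$, and hence to $V_{Jk}$. They therefore lie in the $r_k$-dimensional space $\mathcal T_k$, a contradiction. Thus $|\mathcal I|\le1$.

**Step 3: an inertia argument.** Let $P$ be the orthogonal projection onto $(\bigoplus_k\mathcal T_k)^\perp$. It is block diagonal. By Step 1, it commutes with $C$, $\Sigma$ and $G$.

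For $l\notin\mathcal I$ and $t\in\mathcal T_l$, we have $0=(Ct)_{-l}=W_{J,-l}W_{Jl}^\top t$, so $W_{Jl}^\top t=0$. If $\mathcal I$ is empty, then $PU=W_J$ has rank $r$. If $\mathcal I=\{k\}$, then $U$ has rank $d_k$ and $(I-P)U$ has rank at most $r_k$. In both cases $\mathrm{rank}(PU)\ge r$.

Now work on the range of $P$. There $\Sigma=I+V_JV_J^\top$ and $C=\Psi''+PUU^\top P$, where $\Psi''\succeq I$ and $GPU=0$. The matrix $\Psi''^{-1/2}\Sigma\Psi''^{-1/2}$ has at most $r$ eigenvalues above one. By (5), it agrees with $\Psi''^{-1/2}C\Psi''^{-1/2}$ on the invariant subspace $\mathrm{Col}(\Psi''^{-1/2}PU)$. This subspace supplies at least $r$ eigenvalues above one. Hence $R\preceq0$ and $G\preceq0$ on the range of $P$.

Since $PW$ has the zero pattern of $W$, (4) gives $\langle GW,PW\rangle=0$. Consequently

$$\mathrm{tr}\{P(C^{-1}R)^2\}=\langle G,PRP\rangle=\langle G,V_JV_J^\top\rangle\le0.$$

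Thus $PWW^\top P=V_JV_J^\top$. No nonzero vector in $\mathrm{Col}(V_J)$ is supported on one block, so $PW_{Ik}=0$. By (10), $W_{Ik}$ then spans $\mathcal T_k$. This excludes the alternative $Ct=t$ in Step 1, and $C=\Sigma$. ∎

## B Proof of Theorem 2 and Corollary 1

Rescale so that $D_0=I$, and take $\delta\le1/2$. Then $S\succeq I/2$. For positive definite $S$, the sublevel sets of $f_S$ are compact: they bound the eigenvalues of $C$ above and below, and $\sigma_k^2=\lambda_{\min}(C_{kk})$. In particular, a global minimizer exists.

### B.1 Uniqueness of the second-order stationary point

**Lemma 4.** *Let the truth be regular. Then $C=\Sigma$ only at rotations of the truth. The kernel of the Hessian of $f_\Sigma$ at the truth is the tangent space to this set of rotations.*

*Proof.* If $C=\Sigma$, the variances agree, and $W=VO$ for an orthogonal matrix $O$. By regularity, the kernel of the rows of $V$ outside block $k$ is the coordinate space $\mathcal B_k$ of $b_k$. The zero pattern of $W$ therefore forces $O\mathcal B_k=\mathcal B_k$ for every $k$. So $O$ is a rotation.

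At the truth, the Hessian form is $\mathrm{tr}\{(\Sigma^{-1}\dot C)^2\}$. Suppose $\dot C=0$. Testing on a vector in block $k$ orthogonal to $V_k$ shows that the variance derivatives vanish. Then $\dot WV^\top+V\dot W^\top=0$, so $\dot W=VA$ with $A$ skew. The same kernel argument gives $A\mathcal B_k\subseteq\mathcal B_k$, so $A$ is block diagonal. ∎

Transferring a population landscape to a sample is a familiar strategy (Mei et al., 2018). Here the transfer must be uniform in the dimension, so we first bound all stationary points.

From $R_{kk}W_{Ik}=0$ we get $\|W_{Ik}\|_{\rm op}^2\le\|S\|_{\rm op}$. From $GW_J=0$ we get $W_J^\top S^{-1}W_J=W_J^\top C^{-1}W_J\preceq I$, so the same bound holds for $W_J$. The norm of $S$ is bounded independently of $p$. The equation $\mathrm{tr}\,R_{kk}=0$ gives

$$\sigma_k^2=(\mathrm{tr}\,S_{kk}-\|W_k\|_F^2)/p_k.\tag{12}$$

For a unit vector $u$ in block $k$ orthogonal to $W_k$,

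$$u^\top Su/\sigma_k^4\le\mathrm{tr}(C^{-1}SC^{-1})_{kk}=\mathrm{tr}(C^{-1})_{kk}\le p_k/\sigma_k^2.$$

Hence $\sigma_k^2\ge1/(2p_k)$.

Suppose item 1 fails. Then there is a sequence of instances with $\|S-\Sigma\|_{\rm op}\to0$, each having two second-order stationary points that are not rotations of each other. For $r\ge2$ we may also require $\min_kp_k\to\infty$. Pass to a subsequence along which each $p_k$ is constant or tends to infinity.

Put $q_k=p_k$ in the first case and $q_k=3d_k$ in the second. Choose orthonormal coordinates in each block so that $V_k$ is $\Lambda_k^{1/2}$ padded with zero rows, and both fitted loading matrices are supported on the first $q_k$ coordinates. For loadings with this support,

$$f_S=f_{S^\circ}+\sum_k(p_k-q_k)\big(\log\sigma_k^2+\xi_k/\sigma_k^2\big).\tag{13}$$

Here $S^\circ$ is the principal submatrix on the retained coordinates, and $\xi_k$ is the mean of the omitted diagonal entries in block $k$. We have $\xi_k\to1$ and $S^\circ\to\Sigma^\circ$, a fixed ProJIVE covariance with the same $\Lambda_k$. Both points are second-order stationary for (13).

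By the bounds above, a further subsequence converges. In blocks with $p_k\to\infty$, equation (12) gives $\sigma_k^2\to1$. In the other blocks, the limiting variance is positive and $\mathrm{tr}\,G_{kk}=0$ passes to the limit. Each limit is second-order stationary in $W$ for $f_{\Sigma^\circ}$. By Appendix A and Lemma 4, both limits are rotations of the truth.

Rotate each of the two points to minimize $\|W-V\|_F$. They now converge to the truth. They also lie in the affine space through the truth that is orthogonal to the tangent space of its rotations. By Lemma 4, $f_{S^\circ}$ is eventually strictly convex on a fixed small ball in this affine space. The remaining terms of (13) are convex for $\sigma_k^2\le2\xi_k$. Thus (13) has at most one stationary point in the ball, a contradiction. This proves item 1.

### B.2 Convergence of EM

Let $\mathcal M$ be the EM map, which is real analytic. With the expectation of Section 2.4, it minimizes

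$$Q(\Phi'\mid\Phi)=\sum_k\big\{p_k\log\sigma_k'^2+\mathbb E\|x_k-W_k'\theta_k\|^2/\sigma_k'^2\big\}.$$

We have $f_S(\Phi')=Q(\Phi'\mid\Phi)-H(\Phi'\mid\Phi)+\text{const}(\Phi)$. Here $H\ge0$ is twice the mean Kullback–Leibler divergence between the conditional laws of $\theta$ given $x$ under $\Phi$ and $\Phi'$. In particular, $\nabla f_S(\Phi)=\nabla_1Q(\Phi\mid\Phi)$.

Put $\Phi^+=\mathcal M(\Phi)$ and $\varrho_k=(\sigma_k^2)^+/\sigma_k'^2$. Then

$$Q(\Phi'\mid\Phi)-Q(\Phi^+\mid\Phi)=\sum_k\Big\{\frac{\mathbb E\|(W_k'-W_k^+)\theta_k\|^2}{\sigma_k'^2}+p_k(\varrho_k-1-\log\varrho_k)\Big\}.$$

So $\Phi^+$ is the only stationary point of $Q(\cdot\mid\Phi)$, and the Hessian there is positive definite. The fixed points of $\mathcal M$ are therefore the stationary points of $f_S$. On each sublevel set there are $c_1,c_2>0$ with

$$f_S(\Phi)-f_S(\Phi^+)\ge c_1\|\Phi-\Phi^+\|^2,\qquad\|\nabla f_S(\Phi)\|\le c_2\|\Phi-\Phi^+\|.$$

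We use Theorem 3.2 of Absil et al. (2005). It states that a bounded sequence $y_j$ in Euclidean space converges if, for an analytic function $f$ and some $c>0$,

$$f(y_j)-f(y_{j+1})\ge c\|\nabla f(y_j)\|\,\|y_{j+1}-y_j\|,$$

and $f(y_{j+1})=f(y_j)$ implies $y_{j+1}=y_j$. Applied in log-variance coordinates, it shows that every EM sequence converges. The limit is a fixed point by continuity.

It remains to exclude saddle points, for which we adapt the argument of Lee et al. (2019). Let $Q_{11}$ and $H_{11}$ be the Hessians in $\Phi'$ at a fixed point. Implicit differentiation gives the formula of Dempster et al. (1977):

$$\mathrm d\mathcal M=I-Q_{11}^{-1}\nabla^2f_S=Q_{11}^{-1}H_{11}.\tag{14}$$

*Preimages of null sets are null.* Decrease $\delta$ so that $2\delta<\min_k\lambda_{\min}(\Lambda_k)$. At the global minimizer, every $W_{Ik}$ is nonzero. Otherwise (3) would give $G_{kk}\preceq0$, and the trace condition would give $R_{kk}=0$. The $(r+1)$th and last eigenvalues of $S_{kk}$ would then coincide, contradicting (1).

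Put $A=D^{-1}W$, and let $A_k$ denote its rows in block $k$. The conditional law of $\theta$ has precision $I+\sum_k\sigma_k^2A_k^\top A_k$, and the product of this precision with the mean is $A^\top x$. A null direction of $H_{11}$ thus satisfies $\mathrm dA=0$ and $\sum_k\mathrm d(\sigma_k^2)A_k^\top A_k=0$. The $b_k$ block of the last equation gives $\mathrm d(\sigma_k^2)=0$.

Hence $H_{11}\succ0$ at the minimizer. The analytic function $\det\mathrm d\mathcal M$ is therefore not identically zero. So $\mathcal M$ is a local diffeomorphism outside a closed null set, which proves the claim.

*The set attracted to saddle points is null.* Consider a stationary point that is not second-order stationary. The matrix (14) is self-adjoint for the inner product given by $Q_{11}$. Its eigenvalues are nonnegative, and at least one exceeds one. Let $E$ be the span of the eigenvectors with eigenvalues above one, and let $\mu>1$ be the least of those eigenvalues.

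Choose an open ball about the point on which $\mathrm d\mathcal M$ differs from (14) by at most $\epsilon<(\mu-1)/4$. Write the difference of two points in the ball as $\Delta_E+\Delta_\perp$, and suppose $\|\Delta_E\|\ge\|\Delta_\perp\|$. After one step,

$$\|\Delta_E^+\|\ge(\mu-2\epsilon)\|\Delta_E\|,\qquad\|\Delta_\perp^+\|\le(1+2\epsilon)\|\Delta_E\|.$$

The supposed inequality persists, and the difference grows geometrically while both sequences remain in the ball. Thus each translate of $E$ contains at most one point whose sequence stays in the ball forever. By Fubini's theorem, such points form a null set.

Countably many of these balls cover all the saddle points. A sequence converging to a saddle point eventually stays in one of them. Its initial value therefore lies in a countable union of iterated preimages of null sets. Together with item 1, this proves item 2. ∎

### B.3 Proof of Corollary 1

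Theorem 4.6.1 of Vershynin (2018) gives, with probability at least $1-2e^{-t^2}$,

$$\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_{\rm op}\le\kappa^2\max(\epsilon,\epsilon^2),\qquad\epsilon=c_0(\sqrt p+t)/\sqrt n,$$

where $c_0$ is an absolute constant. Also $\|\Sigma\|_{\rm op}\le1+\sum_k\|\Lambda_k\|_{\rm op}$, and we may take $\delta$ in Theorem 2 smaller than the reciprocal of this bound. Then (1) holds once the right side above is at most $\delta^2$. Take $t^2=n/c$ with $c$ large. ∎

## C Proof of Theorem 3

Let $\mathcal D_\varepsilon(\Phi)=f_{\Sigma_\varepsilon}(\Phi)-\min f_{\Sigma_\varepsilon}$. This is twice the Kullback–Leibler divergence $\mathrm{KL}\{N(0,\Sigma_\varepsilon)\,\|\,N(0,C)\}$.

**Step 1: the circle of exact fits.** Let $\mathcal F=\{\Phi:C=\Sigma_0\}$, a compact set. Its points have unit variances and loadings $V_0O$, where the orthogonal matrix $O$ depends continuously on the point.

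In the latent space, let $\Theta_k$ and $\mathcal B_k$ be the coordinate spaces of $\theta_k$ and $b_k$. For $k=1,2$, let $e_k$ be the coordinate vector of $b_{k1}$ and put $\mathcal B_k'=\mathcal B_k\cap e_k^\perp$. Put $u_k=e_k-\beta_k$, with $\beta_k$ placed in the $z$ coordinates.

The matrix $V_0O$ has the required zero pattern exactly when each $O\mathcal B_k$ lies in the kernel of the rows outside block $k$. By (2), this means $O\mathcal B_k=\mathcal B_k$ for $k\ge3$, and

$$O\mathcal B_2\subseteq\mathrm{span}(u_1,e_2)\oplus\mathcal B_2',\qquad O\mathcal B_1\subseteq\mathrm{span}(u_2,e_1)\oplus\mathcal B_1'.$$

By dimension, $O\mathcal B_2$ and $O\mathcal B_1$ have nonzero projections onto the respective planes. These projections are orthogonal to each other. The inner products between the displayed bases of the two planes form the nonsingular matrix $\left(\begin{smallmatrix}20&1\\1&0\end{smallmatrix}\right)$. Both projections are therefore lines, and

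$$O\mathcal B_2=\mathrm{span}(u_1+\tau e_2)\oplus\mathcal B_2',\qquad O\mathcal B_1=\mathrm{span}\{u_2-(20+\tau)e_1\}\oplus\mathcal B_1'\tag{15}$$

for some $\tau\in\mathbb R\cup\{\infty\}$. Every value occurs, $\tau$ is continuous on $\mathcal F$, and the truth has $\tau=\infty$.

The space $O\Theta_k$ is the orthogonal complement of $\bigoplus_{l\ne k}O\mathcal B_l$. Since $\|u_k\|^2=26$,

$$\psi(\tau):=\sum_{k=1}^2\mathrm{dist}^2(e_k,O\Theta_k)=\frac1{26+\tau^2}+\frac1{26+(20+\tau)^2}.$$

In particular, $\psi(-10)=1/63$, whereas $\psi(0)=\psi(-20)>1/26$.

**Step 2: the likelihood near the circle.** Let $y=(y_1,y_2)$ be the two features with signals $\varepsilon b_{k1}$, and let $x'$ collect the other features. The true law of $x'$ does not depend on $\varepsilon$. Put $\hat\theta=\mathbb E(\theta\mid x')$. Then $\mathbb E(y_k\mid x')=\varepsilon e_k^\top\hat\theta$, and

$$\tfrac12I\preceq\mathrm{Cov}(\hat\theta)=I-(I+V_0^\top V_0)^{-1}\preceq I.\tag{16}$$

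Suppose that $\varepsilon\to0$ along a sequence and that $\Phi_\varepsilon$ converges to the point of $\mathcal F$ with loadings $V_0O$. The fitted conditional covariance of $y$ given $x'$ tends to $I$. By the chain rule for divergence, $\mathcal D_\varepsilon(\Phi_\varepsilon)$ is at least $1-o(1)$ times the mean squared difference between the true and fitted conditional means of $y$.

The fitted conditional mean of $y_k$ belongs to the linear space $\{a^\top\mathbb E_{\Phi_\varepsilon}(\theta\mid x'):a\in\Theta_k\}$. The linear map $x'\mapsto\mathbb E_{\Phi_\varepsilon}(\theta\mid x')$ converges to $x'\mapsto O^\top\hat\theta$, which has full row rank. So this space converges to $\{a^\top\hat\theta:a\in O\Theta_k\}$. By (16),

$$\liminf\varepsilon^{-2}\mathcal D_\varepsilon(\Phi_\varepsilon)\ge\psi(\tau)/2.\tag{17}$$

Conversely, start from $V_0O$ and replace the loading row of $y_k$ by $\varepsilon a_k^\top O$, where $a_k$ is the projection of $e_k$ onto $O\Theta_k$. This respects the zero pattern and fits the law of $x'$ exactly. Both conditional covariances of $y$ are $I+O(\varepsilon^2)$, so their difference contributes $O(\varepsilon^4)$ to the divergence. By (16), this parameter satisfies

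$$\mathcal D_\varepsilon\le\varepsilon^2\psi(\tau)+O(\varepsilon^4).\tag{18}$$

**Step 3: a spurious maximum.** Extend $\arctan|\tau+10|$ from $\mathcal F$ to a continuous function $\chi$ on the parameter space. Let $\mathcal U$ be the intersection of $\{\chi<\arctan10\}$ with a relatively compact open neighborhood of $\mathcal F$. Points of $\mathcal F$ in $\overline{\mathcal U}$ have $\tau\in[-20,0]$. Those in $\partial\mathcal U$ have $\tau\in\{-20,0\}$, and those with $\tau=-10$ belong to $\mathcal U$.

Any sequence in $\overline{\mathcal U}$ with $\mathcal D_\varepsilon=O(\varepsilon^2)$ has all its limit points in $\mathcal F$. Hence (17) and (18) give

$$0<\liminf_{\varepsilon\to0}\min_{\overline{\mathcal U}}\frac{\mathcal D_\varepsilon}{\varepsilon^2}\le\limsup_{\varepsilon\to0}\min_{\overline{\mathcal U}}\frac{\mathcal D_\varepsilon}{\varepsilon^2}\le\frac1{63}<\frac1{52}\le\liminf_{\varepsilon\to0}\min_{\partial\mathcal U}\frac{\mathcal D_\varepsilon}{\varepsilon^2}.$$

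Fix a small $\varepsilon>0$, and let $\Phi^*$ be the true parameter. For $S=\Sigma_\varepsilon$,

$$f_S(\Phi^*)<\min_{\overline{\mathcal U}}f_S<\min_{\partial\mathcal U}f_S.$$

By compactness, these strict inequalities persist for $S$ near $\Sigma_\varepsilon$. Every minimizer over $\overline{\mathcal U}$ is thus a local minimizer of $f_S$ that is not global. This proves item 1.

The set of these minimizers is a compact subset of $\mathcal U$, and it consists of fixed points of EM. By continuity, EM maps some neighborhood of it into $\mathcal U$. For small $\eta>0$, the open set $\{\Phi\in\mathcal U:f_S(\Phi)<\min_{\overline{\mathcal U}}f_S+\eta\}$ lies in that neighborhood. Since EM does not increase $f_S$, this open set is invariant. This proves item 2.

Finally, for $\tau\in[-20,0]$, one of $|\tau|$ and $|20+\tau|$ is at most $10$. The corresponding spanning vector in (15) has at least $25/126$ of its squared length in the $z$ coordinates, as stated in Section 3.2. ∎
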